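\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\co}{co}

\title{Sharp Scenario Bounds for Certifying Highly Robust Solutions\\ under Uncertainty of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks in how many scenarios the efficiency of a point has to be checked in order to conclude that the point is highly robust. We consider $p$ objectives on a Banach space. Each is perturbed linearly within its own compact convex set, and all these sets are parallel to one $n$-dimensional subspace. The list of scenarios must work for all objective functions and feasible sets, and it must certify high robustness for the uncertainty sets shrunk by the factor $1-\eps$ about their centroids. For fixed $n\geq2$ and $0<\eps\leq 1/50$, we prove that the shortest such list has worst-case length of order $(p/\sqrt{\eps})^{n-1}$. If the aspect ratios of the sets are at most $\kappa$, where $\kappa\geq2$, the order is $\min\{p/\sqrt\eps,\sqrt{p\kappa/\eps},\kappa/\eps\}^{n-1}$, and for ellipsoids it is $(\min\{p,\kappa\}/\sqrt\eps)^{n-1}$. The lower bounds hold for linear problems, even if the efficiency tests are chosen adaptively and at random.
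\end{abstract}

\section{Introduction}\label{sec1}

Models in finance, engineering and planning often involve several criteria whose coefficients can only be estimated. Robust optimization treats such data deterministically: it specifies a set of scenarios and looks for decisions that behave well in all of them. The approach goes back to Soyster \cite{soy}, and a systematic account is given by Ben-Tal et al.\ \cite{ben}. For Multi-objective Optimization Problems (MOPs) it leads to several solution concepts, which are compared by Ide and Sch\"obel \cite{ide}.

One of the most demanding of these concepts is high robustness, that is, efficiency in every scenario. Bitran \cite{bit} studied it for linear problems with interval coefficients and showed that finitely many extreme scenarios decide it. Polyhedral uncertainty was considered by Ide and Sch\"obel \cite{ide} and by Dranichak and Wiecek \cite{dra}. Goberna et al.\ \cite{gob} investigated the radius of high robustness of convex problems, and Hlad\'ik \cite{hla} proved that recognizing these solutions is co-NP-complete for interval data.

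Rahimi and Soleimani-damaneh \cite{rah} developed the theory for nonsmooth nonconvex problems in Banach spaces, with a separate set of linear perturbations for each objective. Their optimality conditions have to be verified in each scenario. They also give two reductions of the scenario set that hold for all objective functions and feasible sets. When the uncertainty sets coincide, the diagonal scenarios suffice \cite[Theorem 2]{rah}. When they are polytopes, the tuples of vertices suffice \cite[Theorem 17]{rah}. Our aim is to find out how far reductions of this kind can go. Balls and ellipsoids admit no exact finite reduction, so we allow the certified sets to be smaller than the tested ones by a factor $1-\eps$. Problem-independent reductions with a multiplicative guarantee were studied for single-objective minmax problems by Goerigk and Khosravi \cite{goe}.

For one objective, our question is the classical problem of approximating a convex body in $\R^n$ by a polytope. Its answer, of order $\eps^{-(n-1)/2}$, is due to Dudley \cite{dud} and to Bronshtein and Ivanov \cite{bro}. The dependence on $n$ was improved by Barvinok \cite{bar} and by Nasz\'odi et al.\ \cite{nas}, and Arya et al.\ \cite{ary-m} approximated Minkowski sums. With $p$ objectives, a single scenario has to be nearly extreme in all $p$ sets at once, and the known tools apply in two ways. One may approximate the sum of the sets, but the resulting bound grows with their aspect ratio. One may also approximate each set separately and count the vertices of the sum. By Gritzmann and Sturmfels \cite{gri}, this costs $p^{n-1}$ for fixed $n$ and $\eps$, but for $n\geq3$ such vertex counts give too large a power of $1/\eps$.

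We determine the worst-case number of scenarios in every fixed dimension $n\geq2$ of the uncertainty. For compact convex sets of aspect ratio at most $\kappa\in[2,\infty]$ and for $0<\eps\leq1/50$, it lies between $(c\Phi/n)^{n-1}$ and $(Cn^{3/2}\Phi)^{n-1}$. Here $c,C>0$ are absolute constants and
\begin{equation}\label{phi}
\Phi:=\min\Big\{\frac{p}{\sqrt\eps},\ \sqrt{\frac{p\kappa}{\eps}},\ \frac{\kappa}{\eps}\Big\}.
\end{equation}
For ellipsoids the same holds with $\min\{p,\kappa\}/\sqrt\eps$ in place of $\Phi$. In particular, with many objectives, polytopes of aspect ratio two can require the square of the number of scenarios that suffices for balls. We do not determine the optimal dependence on $n$; for $p=1$ the constant in \cite{nas} is better than ours.

The upper bounds given by the last two terms of \eqref{phi} follow quickly from known results. Our contributions are the matching examples and the upper bound given by the first term, which does not depend on the shapes of the sets. The difficulty in that bound is that no single change of coordinates makes all the sets round. We avoid such a normalization by proving an integral inequality for mixed curvature functions that is invariant under a separate dilation of each set.

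Section \ref{sec2} collects the tools from convex geometry. Section \ref{sec3} introduces test sets and characterizes them geometrically. The upper bounds for general sets are proved in Section \ref{sec4}. Section \ref{sec5} treats ball, ellipsoidal and polyhedral uncertainty and contains the lower bounds.

\section{Preliminaries}\label{sec2}

Throughout, $n\geq2$, $m:=n-1$, and $c,C$ denote positive absolute constants whose values may vary. In $\R^n$ we write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, $\Sp$ for the unit sphere, and $\sigma$ for the surface measure on $\Sp$. The convex hull and the polar of a set $K$ are $\co K$ and $K^\circ$. The support function of a compact convex set $K$ is $h_K(x):=\max_{v\in K}v^Tx$. A convex body is a compact convex set with nonempty interior.

For $0<\delta\leq1$, a maximal subset of $\Sp$ with mutual distances greater than $\delta$ is a $\delta$-net. It has at most $(C/\delta)^m$ points, by comparison of areas. It has at least $\delta^{-m}$ points, as one sees by projecting onto a hyperplane. We also use the theorem of \cite{nas}: if $K\subseteq\R^n$ is a convex body with centroid $0$ and $0<\eta<1/2$, then some polytope $P$ with at most $(C/\sqrt\eta)^m$ vertices satisfies $(1-\eta)K\subseteq P\subseteq K$.

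The following facts can be found in \cite{sch}. A convex body $K$ with centroid $0$ satisfies $-K\subseteq nK$. If $K=-K$, the Blaschke--Santal\'o inequality gives $\vol K\cdot\vol K^\circ\leq(\vol\B)^2\leq(2\pi e/n)^n$. Applying it to $\co(W\cup-W)$, we obtain
\begin{equation}\label{san}
\vol W\cdot\vol W^\circ\leq(18\beta/n)^n\qquad\text{for every convex body $W$ with } -W\subseteq\beta W,\ \beta\geq1.
\end{equation}
The mixed discriminant $D(A_1,\ldots,A_m)$ of quadratic forms on an $m$-dimensional Euclidean space is symmetric and multilinear, and $D(A,\ldots,A)=\det A$. On positive semidefinite forms it is nonnegative and monotone in each argument. Moreover,
\begin{equation}\label{rank}
D(a_1a_1^T,\ldots,a_ma_m^T)=\det(a_1,\ldots,a_m)^2/m!.
\end{equation}
The mixed volume $V$ of $n$ convex bodies is positive, it is monotone and positively homogeneous in each argument, and $V(W,\ldots,W)=\vol W$. We call a support function \emph{regular} if, at every $x\neq0$, it is positive and smooth and its Hessian is positive definite on $x^\perp$. If $M_1,\ldots,M_m$ have regular support functions $g_1,\ldots,g_m$, then every convex body $M$ satisfies
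\begin{equation}\label{mix}
V(M,M_1,\ldots,M_m)=\frac1n\int_\Sp h_M\,D(\nabla^2g_1,\ldots,\nabla^2g_m)\,d\sigma.
\end{equation}
Here and below, quadratic forms at $x\in\Sp$ are restricted to $x^\perp$ before $D$ is applied.

Let $K$ be a convex body with centroid $0$. Its logarithmic Laplace transform and the associated local norms are
$$\Lambda(y):=\log\Big(\frac1{\vol K}\int_Ke^{v^Ty}\,dv\Big),\qquad \|\xi\|_y:=\big(\xi^T\nabla^2\Lambda(y)\xi\big)^{1/2}.$$
The gradient and the Hessian of $\Lambda$ at $y$ are the mean and the covariance of the density on $K$ proportional to $e^{v^Ty}$. Hence $\nabla\Lambda(y)\in K$, the Hessian is positive definite, and $\Lambda\geq\Lambda(0)=0$. Bubeck and Eldan \cite[Section 4]{bub} proved that $\Lambda$ is self-concordant. By \cite[Theorem 2.1.1]{nes}, this implies
\begin{equation}\label{sc}
(1-\rho)\|\xi\|_y\leq\|\xi\|_{y'}\leq(1-\rho)^{-1}\|\xi\|_y\qquad\text{if }\rho:=\|y'-y\|_y<1.
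\end{equation}
A variance inequality of Nguyen and Wang gives, as explained in \cite[Section 2]{che},
\begin{equation}\label{var}
\|y\|_y^2\leq n\qquad\text{for all }y\in\R^n.
\end{equation}
We record some standard consequences.

\begin{lemma}\label{lap}
For all $y\in\R^n$,
\begin{equation}\label{gap}
\Lambda(y)\leq\nabla\Lambda(y)^Ty\leq h_K(y)\leq\min\{\nabla\Lambda(y)^Ty+n,\ 2\Lambda(y)+2n\}.
\end{equation}
If $\rho=\|y'-y\|_y<1$, then for all $\xi\in\R^n$,
\begin{equation}\label{grad}
\big|(\nabla\Lambda(y')-\nabla\Lambda(y))^T\xi\big|\leq\frac{\rho}{1-\rho}\|\xi\|_y.
\end{equation}
\end{lemma}
\begin{proof}
The first two inequalities follow from convexity and from $\nabla\Lambda(y)\in K$. The function $t\mapsto\nabla\Lambda(ty)^Ty$ lies between $\Lambda(ty)/t$ and $h_K(y)$, so it tends to $h_K(y)$ as $t\to\infty$. By \eqref{var} its derivative is at most $n/t^2$. Integration over $[1,\infty)$ gives $h_K(y)\leq\nabla\Lambda(y)^Ty+n$.

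Let $v^*$ maximize $v^Ty$ over $K$. Restricting the integral to $(v^*+K)/2\subseteq K$ gives
$$\Lambda(y)\geq h_K(y)/2-n\log2+\Lambda(y/2)\geq h_K(y)/2-n.$$
Finally, integrate the Hessian along $[y,y']$. By \eqref{sc}, the left side of \eqref{grad} is at most $\rho\|\xi\|_y\int_0^1(1-t\rho)^{-2}dt$, which equals the right side.
\end{proof}

It remains to fix the solution concepts. Let $X$ be a real Banach space with dual $X^*$, and let $\Omega\subseteq X$, $f:X\to\R^p$ and $I:=\{1,\ldots,p\}$. A point $\bar x\in\Omega$ is \emph{efficient} for minimizing $f$ over $\Omega$ if no $x\in\Omega$ satisfies $f_i(x)\leq f_i(\bar x)$ for all $i\in I$ with at least one strict inequality. It is \emph{weakly efficient} if no $x\in\Omega$ satisfies all these inequalities strictly. It is \emph{strictly efficient} if no $x\in\Omega\setminus\{\bar x\}$ satisfies $f_i(x)\leq f_i(\bar x)$ for all $i\in I$.

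\section{Test Sets for Highly Robust Solutions}\label{sec3}

Consider an investor who judges a portfolio by $p$ criteria, whose estimation errors are driven by $n$ common market factors. Each criterion comes with its own confidence region, and these regions may have very different shapes. A solver can decide whether the portfolio is efficient for given data. The investor would like a short list of stress scenarios, prepared once from the confidence regions, such that passing all of them guarantees efficiency in nearly the whole of the regions.

To formalize this, we use the model of \cite{rah}. Given $\U=\prod_{i\in I}\U_i$ with $\U_i\subseteq X^*$, each scenario $u=(u_1,\ldots,u_p)\in\U$ defines the MOP
$$(P_u):\qquad\min\ \big(f_1(x)-\langle u_1,x\rangle,\ldots,f_p(x)-\langle u_p,x\rangle\big)\quad\text{s.t.}\quad x\in\Omega.$$

\begin{definition}[\cite{ide,rah}]
A point $\bar x\in\Omega$ is \emph{highly robust (weakly, strictly) efficient} for $\U$ if it is (weakly, strictly) efficient for $(P_u)$ for every $u\in\U$.
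\end{definition}

We assume that each $\U_i$ is nonempty, compact and convex, and that it lies in a translate of a fixed $n$-dimensional subspace $E\subseteq X^*$. Let $b_i$ be the centroid of $\U_i$ in its affine hull. For $0\leq\eps<1$ put
$$K_i:=\U_i-b_i,\qquad\U^\eps:=\prod_{i\in I}\big(b_i+(1-\eps)K_i\big).$$
A basis identifies $E$ with $\R^n$. Then $\langle v,x\rangle=v^T\pi(x)$ for $v\in E$, where $\pi:X\to\R^n$ is linear and onto. We write $h_i:=h_{K_i}$. We say that $\U$ has \emph{aspect ratio at most $\kappa$} if, for some basis, there are $r_i>0$ with $r_i\B\subseteq K_i\subseteq\kappa r_i\B$ for all $i\in I$. The value $\kappa=\infty$ imposes no restriction.

\begin{definition}\label{test}
A nonempty finite set $\Sc\subseteq\U$ is an \emph{$\eps$-test set} if the following holds for all $f$, $\Omega$ and $\bar x\in\Omega$: if $\bar x$ is efficient for $(P_u)$ for every $u\in\Sc$, then $\bar x$ is highly robust efficient for $\U^\eps$. The least cardinality of an $\eps$-test set is denoted by $\tau_\eps(\U)$, with $\tau_\eps(\U)=\infty$ if there is none.
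\end{definition}

We say that a scenario $u\in\U$ \emph{$\eps$-covers} a vector $d\in\R^n$ if
\begin{equation}\label{cov}
(u_i-b_i)^Td\geq(1-\eps)h_i(d)\qquad\text{for all }i\in I.
\end{equation}
The vectors that are $\eps$-covered by a given scenario form a closed convex cone. Theorem \ref{char} turns Definition \ref{test} into a covering problem. Its sufficiency part uses the same exchange of scenarios as the proof of \cite[Theorem 2]{rah}.

\begin{theorem}\label{char}
A nonempty finite set $\Sc\subseteq\U$ is an $\eps$-test set if and only if every $d\in\R^n$ is $\eps$-covered by some $u\in\Sc$. This remains true if Definition \ref{test} is stated for weak or strict efficiency, and also if it is restricted to linear $f$ and segments $\Omega$.
\end{theorem}
\begin{proof}
Assume the covering condition. Let $\hat x\in\Omega$ and $\hat u\in\U^\eps$, and choose $u\in\Sc$ that $\eps$-covers $\pi(\hat x-\bar x)$. Then $\langle u_i,\hat x-\bar x\rangle\geq\langle\hat u_i,\hat x-\bar x\rangle$ for all $i$. So if $\hat x$ violates the (weak, strict) efficiency of $\bar x$ for $(P_{\hat u})$, it also does so for $(P_u)$.

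For the converse, we attach a problem to each $d\neq0$ and $\eta>0$. Choose $\hat x\in X$ with $\pi(\hat x)=d$, and take
\begin{equation}\label{hard}
\Omega:=[0,\hat x],\qquad\bar x:=0,\qquad f_i\in X^*\ \text{ with }\ f_i(\hat x)=\langle b_i,\hat x\rangle+(1-\eps)h_i(d)-\eta.
\end{equation}
Some scenario in $\U^\eps$ gives all objectives the value $-\eta$ at $\hat x$. Hence $\bar x$ is not highly robust weakly efficient for $\U^\eps$. On the other hand, put
$$\U(d,\eta):=\{u\in\U:\ (u_i-b_i)^Td\geq(1-\eps)h_i(d)-\eta\ \text{ for all }i\in I\}.$$
If $u\in\U\setminus\U(d,\eta)$, some objective of $(P_u)$ is positive on $\Omega\setminus\{0\}$, so $\bar x$ is strictly efficient for $(P_u)$. Now suppose that no member of $\Sc$ $\eps$-covers $d$. Then $d\neq0$, and $\Sc\cap\U(d,\eta)=\emptyset$ for small $\eta$. Thus $\Sc$ is not a test set in any of the stated senses.
\end{proof}

For $\eps=0$, this identifies the best possible reduction.

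\begin{proposition}\label{exact}
$\tau_0(\U)$ equals the number of extreme points of $K_1+\cdots+K_p$.
\end{proposition}
\begin{proof}
A scenario $u$ $0$-covers $d$ exactly when $\sum_i(u_i-b_i)$ maximizes $v^Td$ over $K:=\sum_iK_i$. So $\Sc$ is a $0$-test set exactly when the points $\sum_i(u_i-b_i)$, $u\in\Sc$, have convex hull $K$. This means that they include all extreme points of $K$.
\end{proof}

\begin{example}
If all $\U_i$ equal one polytope with $s$ vertices, then $\tau_0(\U)=s$. In this case the two reductions of \cite{rah}, taken together, are optimal. For full-dimensional boxes with common axes we get $\tau_0(\U)=2^n$, the number of Bitran's extreme scenarios \cite{bit}. If some $\U_i$ is not a polytope, then neither is the sum, and $\tau_0(\U)=\infty$.
\end{example}

Our lower bounds also apply when scenarios are not fixed in advance. Call a finite set $Y\subseteq\R^n\setminus\{0\}$ \emph{$\eps$-separated} if no scenario $\eps$-covers two of its points. An \emph{$\eps$-tester} is a randomized procedure that knows $\U$, $\eps$ and $\bar x$. It accesses $(f,\Omega)$ only by asking, for scenarios $u\in\U$ chosen adaptively, whether $\bar x$ is efficient for $(P_u)$. It must accept with probability at least $2/3$ if $\bar x$ is highly robust efficient for $\U$. It must reject with probability at least $2/3$ if $\bar x$ is not highly robust efficient for $\U^\eps$.

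\begin{proposition}\label{adapt}
Let $Y$ be $\eps$-separated. Then $\tau_\eps(\U)\geq\#Y$, and every $\eps$-tester needs at least $\#Y/3$ queries in the worst case. This holds even for linear $f$ and segments $\Omega$.
\end{proposition}
\begin{proof}
The first claim follows from Theorem \ref{char}. By compactness, the sets $\U(d,\eta)$, $d\in Y$, are pairwise disjoint for some $\eta>0$. Suppose that a tester asks at most $k$ queries. On a segment $[0,\hat x]$ with all $f_i(\hat x)$ large, every answer for $\bar x=0$ is positive, and the tester accepts with probability at least $2/3$.

Fix its random choices. Its queries on this problem meet at most $k$ of the sets $\U(d,\eta)$. For every other $d\in Y$, it runs identically on problem \eqref{hard}. So for uniformly random $d\in Y$ it accepts \eqref{hard} with probability at least $2/3-k/\#Y$. This probability is at most $1/3$, and therefore $k\geq\#Y/3$.
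\end{proof}

\section{Test Sets for General Uncertainty Sets}\label{sec4}

By Theorem \ref{char}, the space $X$ plays no further role, and from now on $x$ denotes a vector of $\R^n$. We construct a measure on $\Sp$ whose total mass is of order at most $p^m$. We then show that each direction has a neighbourhood of mass at least of order $\eps^{m/2}$ that is covered by one scenario. Packing arguments of this type are familiar for a single body \cite{ary-c,nas}.

Lemma \ref{mass} will bound the total mass. When all $g_a$ coincide, the integral in it is the centro-affine surface area, which is classically bounded by the Cauchy--Schwarz and Blaschke--Santal\'o inequalities; see \cite{lut}. We need a bound that does not depend on the relative shapes of different bodies.

\begin{lemma}\label{mass}
Let $g_1,\ldots,g_m$ be regular support functions with $g_a(-x)\leq\beta g_a(x)$ for all $x$ and $a$, where $\beta\geq1$. Then
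$$\int_\Sp D\Big(\frac{\nabla^2g_1}{g_1},\ldots,\frac{\nabla^2g_m}{g_m}\Big)^{1/2}d\sigma\leq(54\beta)^{n/2}.$$
\end{lemma}
\begin{proof}
Let $g_a=h_{M_a}$ and $V_a:=V(M_a,M_1,\ldots,M_m)$. Replacing each $M_a$ by $M_a/V_a$ leaves the integrand unchanged and turns every $V_a$ into $(V_1\cdots V_m)^{-1}$. So we may assume that $V_1=\cdots=V_m=:V_0$. Put
$$\psi:=\max_ag_a,\qquad s:=D(\nabla^2g_1,\ldots,\nabla^2g_m),\qquad J:=\int_\Sp\frac{d\sigma}{\psi\,g_1\cdots g_m}.$$
By \eqref{mix}, $\int_\Sp\psi s\,d\sigma\leq\sum_a\int_\Sp g_as\,d\sigma=nmV_0$. By the Cauchy--Schwarz inequality, the square of the integral in the lemma is therefore at most $nmV_0J$.

The integrand of $J$ is homogeneous of degree $-n$. Polar coordinates give
$$J\log2=\int_{\{1/2<\psi\leq1\}}\frac{dx}{\psi\,g_1\cdots g_m}\leq2\int_{\{\psi\leq1\}}\frac{dx}{g_1\cdots g_m}.$$
Let $\nu$ be the measure on $(0,1]$ with density $r^{-2}$ and an additional unit mass at $1$. Then $\nu([t,1])=1/t$ for $0<t\leq1$. By Tonelli's theorem, the last integral equals
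$$\int_{(0,1]^m}\vol\{x:\ g_a(x)\leq r_a\text{ for all }a\}\ d\nu(r_1)\cdots d\nu(r_m).$$
The set in this formula is the polar of $W:=\co\bigcup_a(M_a/r_a)$, and $-W\subseteq\beta W$. For every index $b$, monotonicity of mixed volumes gives
$$\vol W\geq V\Big(\frac{M_b}{r_b},\frac{M_1}{r_1},\ldots,\frac{M_m}{r_m}\Big)=\frac{V_0}{r_b\,r_1\cdots r_m}.$$
Choose $b$ with the smallest $r_b$, so that $r_b\leq(r_1\cdots r_m)^{1/m}$. Then \eqref{san} yields
$$\vol W^\circ\leq\frac{(18\beta/n)^n}{V_0}\prod_{a=1}^m r_a^{1+1/m}.$$
Since $\int r^{1+1/m}d\nu=m+1=n$ and $2/\log2<3$, we get $V_0J\leq3n^m(18\beta/n)^n$. Hence $nmV_0J\leq3m(18\beta)^n\leq(54\beta)^n$.
\end{proof}

Lemma \ref{vertex} will bound the mass of a neighbourhood from below. The neighbourhood is an intersection of cubes taken in $p$ unrelated projective charts. The proof is an averaged form of the usual device of counting the cells of an arrangement by their vertices.

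\begin{lemma}\label{vertex}
Let $x^0\in\Sp$ and $r>0$. For each $i\in I$, let $v_i,a_{i1},\ldots,a_{im}$ be a basis of $\R^n$ with $v_i^Tx^0>0$ and $a_{ij}^Tx^0=0$ for all $j$. Put $w_{ij}(x):=a_{ij}^Tx/v_i^Tx$, $\Gamma_i:=\sum_j\nabla w_{ij}\nabla w_{ij}^T$, and
$$Q:=\{x\in\Sp:\ v_i^Tx>0\text{ and }|w_{ij}(x)|\leq r\text{ for all }i,j\}.$$
Then
$$\sum_{(i_1,\ldots,i_m)\in I^m}\int_QD(\Gamma_{i_1},\ldots,\Gamma_{i_m})^{1/2}\,d\sigma\geq(r/\sqrt e)^m.$$
\end{lemma}
\begin{proof}
For $t\in(0,r]^{pm}$, consider the polyhedral cone given by the inequalities $\pm a_{ij}^Tx\leq t_{ij}v_i^Tx$. It contains $x^0$. By the basis assumption, each of its nonzero points satisfies $v_i^Tx>0$ for all $i$. So the cone is pointed, and the choice $t_{ij}=r$ shows that $Q$ is compact.

The cone has an extreme ray, on which $m$ linearly independent constraints are active. The two constraints of one pair $(i,j)$ cannot both be active there. Hence there are a point $x\in Q$ and a set $F$ of $m$ distinct pairs such that $t_{ij}=|w_{ij}(x)|$ for all $(i,j)\in F$.

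Thus $(0,r]^{pm}$ is covered by the cylinders over the sets $\{(|w_{ij}(x)|)_{(i,j)\in F}:x\in Q\}\subseteq\R^m$. The $m$-dimensional volumes of these sets must add up to at least $r^m$. Since $w_{ij}$ is homogeneous of degree $0$, we have $\nabla w_{ij}(x)\in x^\perp$. The area formula, with determinants taken in $x^\perp$, now gives
$$r^m\leq\frac1{m!}\sum_{i_1,\ldots,i_m}\ \sum_{j_1,\ldots,j_m}\int_Q\big|\det(\nabla w_{i_1j_1},\ldots,\nabla w_{i_mj_m})\big|\,d\sigma.$$
For fixed $i_1,\ldots,i_m$, the squares of the $m^m$ determinants add up to $m!\,D(\Gamma_{i_1},\ldots,\Gamma_{i_m})$, by \eqref{rank}. So their absolute values add up to at most $(m^m\,m!\,D(\Gamma_{i_1},\ldots,\Gamma_{i_m}))^{1/2}$. The claim follows from $m^m/m!\leq e^m$.
\end{proof}

To connect the two lemmas, we replace each support function by a regular one whose Hessian varies slowly. Let $K$ be a convex body with centroid $0$, let $0<\eps\leq1/2$, and put
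$$T:=2n/\eps,\qquad\Sigma:=\{y:\ \Lambda(y)=T\}.$$
By \eqref{gap}, the set $\{\Lambda\leq T\}$ is a convex body with $0$ in its interior, and
\begin{equation}\label{level}
T\leq\nabla\Lambda(y)^Ty\leq h_K(y)\leq3T\qquad\text{for }y\in\Sigma.
\end{equation}
Let $g$ be the gauge of this body, which is the support function of its polar. By \eqref{level} and the implicit function theorem, $g$ is smooth away from $0$. For $y\in\Sigma$ and $v=\nabla\Lambda(y)$, we have $\nabla g(y)=v/(v^Ty)$. Differentiating $\Lambda$ and $g$ twice along a curve in $\Sigma$ gives
\begin{equation}\label{hess}
\|\xi\|_y^2=(v^Ty)\,\xi^T\nabla^2g(y)\xi\qquad\text{for }\xi\in v^\perp.
\end{equation}
Since $\nabla^2g(y)y=0$ and $\R^n=v^\perp\oplus\R y$, the function $g$ is regular. Furthermore, \eqref{level} gives $Tg\leq h_K\leq3Tg$. Together with $-K\subseteq nK$, this implies
\begin{equation}\label{asym}
g(-x)\leq3n\,g(x).
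\end{equation}

\begin{lemma}\label{local}
Let $y\in\Sigma$ and $v=\nabla\Lambda(y)$. For $x$ with $v^Tx>0$, put $z(x):=\frac{v^Ty}{v^Tx}\,x-y\in v^\perp$.
\begin{itemize}
\item[(i)] If $\|z(x)\|_y\leq1/10$, then $\|x/g(x)-y\|_y\leq1/8$, and the derivative $z'(x)$ satisfies
$$\|z'(x)\xi\|_y^2\leq6T\,\frac{\xi^T\nabla^2g(x)\xi}{g(x)}\qquad\text{for all }\xi\in\R^n.$$
\item[(ii)] If $y'\in\Sigma$ and $\|y'-y\|_y\leq1/2$, then $v^Ty'\geq(1-\eps)h_K(y')$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Write $z=z(x)$ and $y':=x/g(x)=\theta(y+z)$. Since $v^Tz=0$, Taylor's formula and \eqref{sc} give $T\leq\Lambda(y+z)\leq T+1/100$. The left inequality implies $\theta\leq1$. By convexity and $\Lambda(0)=0$, we have $T=\Lambda(y')\leq\theta(T+1/100)$, so $1-\theta\leq1/(100T)$. Now \eqref{var} gives
$$\|y'-y\|_y\leq\|z\|_y+(1-\theta)\sqrt n\leq1/8.$$

Both sides of the second assertion are homogeneous of degree $-2$ in $x$. Neither changes when a multiple of $x$ is added to $\xi$. So we may assume that $x=y'$ and $\nabla\Lambda(y')^T\xi=0$. Then $|v^T\xi|\leq\|\xi\|_y/7$ by \eqref{grad}. Differentiation gives
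$$z'(y')\xi=\frac1\theta\Big(\xi-\frac{v^T\xi}{v^Ty}\,(y+z)\Big),$$
and $\|y+z\|_y\leq\sqrt n+1/10\leq T\leq v^Ty$. Using \eqref{sc} and $\theta\geq0.99$, we obtain
$$\|z'(y')\xi\|_y\leq\frac8{7\theta}\|\xi\|_y\leq\frac{64}{49\theta}\|\xi\|_{y'}\leq\sqrt2\,\|\xi\|_{y'}.$$
It remains to note that $g(y')=1$, and that $\|\xi\|_{y'}^2\leq3T\,\xi^T\nabla^2g(y')\xi$ by \eqref{level} and \eqref{hess}.

(ii) We have $\|y'\|_y\leq\sqrt n+1/2\leq n$. So \eqref{grad} and \eqref{gap} give
$$v^Ty'\geq\nabla\Lambda(y')^Ty'-n\geq h_K(y')-2n.$$
By \eqref{level}, $2n=\eps T\leq\eps h_K(y')$.
\end{proof}

We can now prove the bound that is independent of the shapes of the sets.

\begin{theorem}\label{upper}
For every $\U$ as in Section \ref{sec3} and every $0<\eps\leq1/2$,
$$\tau_\eps(\U)\leq\Big(\frac{Cn^{3/2}p}{\sqrt\eps}\Big)^{n-1}.$$
\end{theorem}
\begin{proof}
First suppose that all $K_i$ are convex bodies. Let $\Lambda_i$, $g_i$ and $\|\cdot\|_{i,y}$ be the objects constructed above from $K_i$. Put $G_i:=\nabla^2g_i/g_i$, and define a measure on $\Sp$ by
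$$d\mu:=\sum_{(i_1,\ldots,i_m)\in I^m}D(G_{i_1},\ldots,G_{i_m})^{1/2}\,d\sigma.$$
Lemma \ref{mass} and \eqref{asym} give
\begin{equation}\label{total}
\mu(\Sp)\leq p^m(162n)^{n/2}.
\end{equation}

For $x\in\Sp$, put $y_i(x):=x/g_i(x)$ and $v_i(x):=\nabla\Lambda_i(y_i(x))\in K_i$. Fix $x^0\in\Sp$, and abbreviate $y_i=y_i(x^0)$ and $v_i=v_i(x^0)$. Let $z_i$ be the map of Lemma \ref{local} for $K_i$ at $y_i$. Let $w_{i1},\ldots,w_{im}$ be its coordinates in a basis of $v_i^\perp$ that is orthonormal for $\|\cdot\|_{i,y_i}$. The linear map $x\mapsto(v_i^Ty_i)x-(v_i^Tx)y_i$ has kernel $\R x^0$ and image $v_i^\perp$. So the $w_{ij}$ have the form required in Lemma \ref{vertex}.

Let $Q(x^0)$ be the set $Q$ of that lemma with $r=1/(10\sqrt m)$. It contains $x^0$, and $\|z_i(x)\|_{i,y_i}\leq1/10$ on it. By Lemma \ref{local}(i), $\Gamma_i\leq6TG_i$ as quadratic forms on $Q(x^0)$. Lemma \ref{vertex} and the monotonicity of $D$ yield
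\begin{equation}\label{each}
\mu(Q(x^0))\geq(6T)^{-m/2}(r/\sqrt e)^m=(600\,e\,mT)^{-m/2}.
\end{equation}

By \eqref{total} and \eqref{each}, a set of directions $x$ whose sets $Q(x)$ are pairwise disjoint has at most
$$p^m(162n)^{n/2}\big(1200\,e\,n^2/\eps\big)^{m/2}\leq\big(Cn^{3/2}p/\sqrt\eps\big)^m$$
elements. Let $\mathcal N$ be such a set of largest cardinality, and put
$$\Sc:=\{(b_i+v_i(x))_{i\in I}:\ x\in\mathcal N\}\subseteq\U.$$

Let $x'\in\Sp$. By maximality, there are $x\in\mathcal N$ and $x''\in Q(x)\cap Q(x')$. Fix $i$, omit it from the norms, and write $y,y',y''$ for $y_i(x),y_i(x'),y_i(x'')$. Lemma \ref{local}(i) gives $\|y''-y\|_y\leq1/8$ and $\|y''-y'\|_{y'}\leq1/8$. Applying \eqref{sc} twice, we get
$$\|y'-y\|_y\leq\frac18+\Big(\frac87\Big)^2\frac18<\frac12.$$
By Lemma \ref{local}(ii) and homogeneity, $v_i(x)^Tx'\geq(1-\eps)h_i(x')$. This holds for all $i$ with the same $x$. By Theorem \ref{char}, $\Sc$ is an $\eps$-test set.

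In general, replace $K_i$ by $K_i+\eta(\B\cap K_i^\perp)$, which is a convex body with centroid $0$. Along a suitable sequence $\eta\downarrow0$, the resulting test sets have a common cardinality and their members converge to scenarios in $\U$. Each vector is covered by the member with one fixed index for infinitely many $\eta$, and \eqref{cov} passes to the limit. So the limits form an $\eps$-test set.
\end{proof}

\begin{remark}
Theorem \ref{upper} approximates all Minkowski combinations of the sets at once. Indeed, \eqref{cov} shows that for all $\lambda_1,\ldots,\lambda_p\geq0$,
$$(1-\eps)\sum_i\lambda_iK_i\subseteq\co\Big\{\sum_i\lambda_i(u_i-b_i):\ u\in\Sc\Big\}\subseteq\sum_i\lambda_iK_i.$$
It also applies to local solutions, because finitely many neighbourhoods of $\bar x$ can be intersected. Hence a sufficient condition for local (weak) efficiency, such as the KKT system of \cite{rah} under the generalized convexity assumed there, has to be checked only on $\Sc$ to obtain local high robustness for $\U^\eps$.
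\end{remark}

A bound on the aspect ratio allows two simpler constructions.

\begin{corollary}\label{upk}
Let $\U$ have aspect ratio at most $\kappa\in[1,\infty]$, let $0<\eps\leq1/2$, and let $\Phi$ be given by \eqref{phi}. Then $\tau_\eps(\U)\leq(Cn^{3/2}\Phi)^{n-1}$.
\end{corollary}
\begin{proof}
The first term of \eqref{phi} is Theorem \ref{upper}, so let $\kappa<\infty$. The covering problem is invariant under a separate dilation of each $K_i$. We may therefore assume that $\B\subseteq K_i\subseteq\kappa\B$. It then suffices to find, for each $x\in\Sp$, a listed tuple $(v_i)\in\prod_iK_i$ with $h_i(x)-v_i^Tx\leq\eps$ for all $i$.

Apply the theorem of \cite{nas} to $K=\sum_iK_i\subseteq p\kappa\B$, about its centroid, with $\eta=\eps/(2p\kappa)$. It gives a polytope $P\subseteq K$ with at most $(C\sqrt{p\kappa/\eps})^m$ vertices and $h_K-h_P\leq\eps$ on $\Sp$. Write each vertex as $\sum_iv_i$ with $v_i\in K_i$. For each $x\in\Sp$, one of these tuples satisfies $\sum_i(h_i(x)-v_i^Tx)\leq\eps$, and all summands are nonnegative. This gives the second term.

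For the third term, take an $\eps/(2\kappa)$-net of $\Sp$ with at most $(C\kappa/\eps)^m$ points. For each of its points $x'$, choose $v_i\in K_i$ with $v_i^Tx'=h_i(x')$. Then $h_i(x)-v_i^Tx\leq2\kappa|x-x'|$ for all $x$ and $i$.
\end{proof}

\section{Lower Bounds With Special Uncertainty Sets}\label{sec5}

In this section $0<\eps\leq1/50$. The sets that we construct are symmetric about the origin, so $\U_i=K_i$. They can be placed in any $n$-dimensional subspace of $X^*$. We obtain separated sets in two ways.

\begin{lemma}\label{round}
If $(1-\eps)\B\subseteq K_1\subseteq\B$, there is an $\eps$-separated set with at least $(4\sqrt\eps)^{-m}$ points.
\end{lemma}
\begin{proof}
Let $v\in K_1$ and $x\in\Sp$ satisfy $v^Tx\geq(1-\eps)h_1(x)$. Then $v^Tx\geq1-2\eps$, so $|v-x|\leq2\sqrt\eps$. Hence every subset of $\Sp$ with mutual distances greater than $4\sqrt\eps$ is $\eps$-separated. Take a maximal one.
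\end{proof}

Number the coordinates of $\R^n$ by $0,\ldots,m$, with unit vectors $e_0,\ldots,e_m$, and put $Z:=\{1\}\times[0,1]^m$. Let $L$ be a positive integer, $1\leq j\leq m$ and $1\leq l\leq L$. We call $x,x'\in Z$ a \emph{$(j,l)$-pair} if $x_j=(l-1)/L$ and $x_j'=l/L$.

\begin{lemma}\label{grid}
Suppose that, for all $j$ and $l$, no scenario $\eps$-covers both points of a $(j,l)$-pair. Then there is an $\eps$-separated set with $(L+1)^m$ points.
\end{lemma}
\begin{proof}
Take $Y=\{1\}\times\{0,1/L,\ldots,1\}^m$. A scenario that covers two points of $Y$ covers the segment between them. This segment contains a $(j,l)$-pair for some $j$ and $l$.
\end{proof}

\subsection{Ball and Ellipsoidal Uncertainty Sets}

For ellipsoids, additional objectives increase the number of scenarios until $p$ reaches the aspect ratio. Euclidean balls correspond to $\kappa=1$.

\begin{theorem}\label{ell}
Let $n\geq2$, $p\geq1$, $0<\eps\leq1/50$ and $\kappa\in[1,\infty]$. Put $\Psi:=\min\{p,\kappa\}/\sqrt\eps$.
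\begin{itemize}
\item[(i)] If $\U$ is a product of $p$ ellipsoids and has aspect ratio at most $\kappa$, then $\tau_\eps(\U)\leq(Cn^{3/2}\Psi)^{n-1}$.
\item[(ii)] Some such $\U$ admits an $\eps$-separated set with at least $(c\Psi/n)^{n-1}$ points.
\end{itemize}
\end{theorem}
\begin{proof}
For an injective matrix $A$, the ellipsoid $\{A^T\zeta:|\zeta|\leq1\}$ has support function $|Ax|$. Write $\omega_A(x):=Ax/|Ax|$.

(i) In view of Theorem \ref{upper}, it suffices to prove $\tau_\eps(\U)\leq(C\kappa/\sqrt\eps)^m$ for finite $\kappa$. After dilations, $h_i(x)=|A_ix|$ with $|x|\leq|A_ix|\leq\kappa|x|$. For each point $x'$ of a $\sqrt{\eps/2}/\kappa$-net of $\Sp$, put $v_i:=A_i^T\omega_{A_i}(x')\in K_i$. For $x\in\Sp$ we have
$$1-\frac{v_i^Tx}{h_i(x)}=\frac12|\omega_{A_i}(x)-\omega_{A_i}(x')|^2\leq2\kappa^2|x-x'|^2.$$
So these tuples give an $\eps$-test set of the required size.

(ii) Let $q:=\lfloor\min\{p/m,\ \kappa/(2\sqrt n)\}\rfloor$. If $q=0$, then $\Psi\leq2n/\sqrt\eps$, and Lemma \ref{round} with all $K_i=\B$ gives the claim. Otherwise put $k:=\lfloor1/(7\sqrt\eps)\rfloor\geq1$ and $L:=qk$. For $1\leq j\leq m$ and $1\leq s\leq q$, define
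$$A_{js}x:=\Big(qx_j-\big(s-\tfrac12\big)x_0,\ x_0,\ \frac{x_1}{\sqrt n},\ldots,\frac{x_m}{\sqrt n}\Big)\in\R^{n+1}.$$
Assign the corresponding $mq\leq p$ ellipsoids to distinct objectives, and assign $\B$ to the remaining ones. Since $|x|^2/n\leq|A_{js}x|^2\leq(2q^2+1)|x|^2$, the aspect ratio is at most $2q\sqrt n\leq\kappa$.

Let $x,x'$ be a $(j,l)$-pair, and put $s:=\lceil l/k\rceil$ and $A:=A_{js}$. Both $x_j$ and $x_j'$ lie in $[(s-1)/q,s/q]$, so $|Ax|$ and $|Ax'|$ are at most $3/2$. The $2\times2$ minor formed by the first two coordinates of $Ax$ and $Ax'$ has absolute value $q/L=1/k$. So the sine of the angle between these vectors is at least $4/(9k)$, and
$$|\omega_A(x)-\omega_A(x')|\geq\frac4{9k}\geq\frac{28}9\sqrt\eps>2\sqrt{2\eps}.$$
Suppose that a scenario covers both $x$ and $x'$. Write its component in this ellipsoid as $A^T\zeta$ with $|\zeta|\leq1$. Then $\zeta^T\omega_A(x)\geq1-\eps$, so $|\zeta-\omega_A(x)|\leq\sqrt{2\eps}$. The same holds for $x'$, which contradicts the last display.

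Thus Lemma \ref{grid} applies. Finally, $q\geq\min\{p,\kappa\}/(4n)$ and $k\geq1/(14\sqrt\eps)$, so $L\geq\Psi/(56n)$.
\end{proof}

\subsection{Polyhedral Uncertainty Sets}

The support function of a polytope is linear away from finitely many hyperplanes, and different objectives can use different hyperplanes. For this reason, polytopes attain all three terms of \eqref{phi}.

\begin{theorem}\label{poly}
Let $n\geq2$, $p\geq1$, $0<\eps\leq1/50$ and $\kappa\in[2,\infty]$. There is a product $\U$ of $p$ centrally symmetric polytopes, of aspect ratio at most $\kappa$, that admits an $\eps$-separated set with at least $(c\Phi/n)^{n-1}$ points.
\end{theorem}
\begin{proof}
Since $\Phi=p/\sqrt\eps$ for all $\kappa\geq p$, we may assume that $\kappa$ is finite. Let
$$q:=\Big\lfloor\min\Big\{\frac pm,\ \frac{\kappa}{40\eps\sqrt n}\Big\}\Big\rfloor.$$
If $q=0$, then $\Phi\leq40n/\sqrt\eps$. In this case take all $K_i$ equal to a symmetric polytope between $(1-\eps)\B$ and $\B$, and apply Lemma \ref{round}.

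Now let $q\geq1$, and put
$$\gamma:=1+\frac{9q\sqrt n}{\kappa},\qquad k:=\big\lfloor(4\eps\gamma)^{-1/2}\big\rfloor,\qquad L:=qk.$$
We have $4\eps\gamma\leq4/50+36/40<1$, so $k\geq1$. Fix a symmetric polytope $P$ with $\B\subseteq P\subseteq\frac32\B$, and let $a_{jl}:=e_j-\frac{l-1/2}{L}e_0$. For $1\leq j\leq m$ and $1\leq s\leq q$, define
$$K_{js}:=\frac6\kappa P+\frac1k\sum_{l=(s-1)k+1}^{sk}[-a_{jl},a_{jl}].$$
Assign these $mq\leq p$ polytopes to distinct objectives, and assign $P$ to the remaining ones. Since $\kappa\geq2$,
$$\frac6\kappa\B\subseteq K_{js}\subseteq\Big(\frac9\kappa+\sqrt2\Big)\B\subseteq6\B.$$
So the aspect ratio is at most $\kappa$.

Let $x,x'$ be a $(j,l)$-pair, and put $s:=\lceil l/k\rceil$. The support function of $K_{js}$ is
$$h(y)=\frac6\kappa h_P(y)+\frac1k\sum_{t=(s-1)k+1}^{sk}|a_{jt}^Ty|.$$
At $y=x$ and $y=x'$ we have $|y|\leq\sqrt n$, and $|a_{jt}^Ty|\leq1/q$ for each $t$ in the sum. Hence $h(x)+h(x')\leq2\gamma/q$. All summands of $h$ are subadditive, and $a_{jl}^Tx'=-a_{jl}^Tx=1/(2L)$. Therefore
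$$h(x)+h(x')-h(x+x')\geq\frac1{kL}=\frac1{qk^2}\geq\frac{4\eps\gamma}q>\eps\big(h(x)+h(x')\big).$$
If a scenario covered both points, its component $v\in K_{js}$ would satisfy
$$(1-\eps)\big(h(x)+h(x')\big)\leq v^T(x+x')\leq h(x+x'),$$
which is a contradiction. So Lemma \ref{grid} applies.

It remains to estimate $L$. We have $k\geq1/(4\sqrt{\eps\gamma})$ and $\gamma\leq2\max\{1,9q\sqrt n/\kappa\}$. Also $q\geq\frac12\min\{p/n,\ \kappa/(40\eps\sqrt n)\}$. Consequently,
$$L\geq c\min\Big\{\frac q{\sqrt\eps},\ \frac1{n^{1/4}}\sqrt{\frac{q\kappa}\eps}\Big\}\geq c\min\Big\{\frac p{n\sqrt\eps},\ \frac1{n^{3/4}}\sqrt{\frac{p\kappa}\eps},\ \frac\kappa{\eps\sqrt n}\Big\}\geq\frac{c\,\Phi}n.\qedhere$$
\end{proof}

Corollary \ref{upk}, Theorem \ref{poly} and Proposition \ref{adapt} together give the result announced in the introduction.

\begin{corollary}
Let $n\geq2$, $p\geq1$, $0<\eps\leq1/50$ and $\kappa\in[2,\infty]$. Let $N$ be the largest value of $\tau_\eps(\U)$ over all $\U$ as in Section \ref{sec3} with aspect ratio at most $\kappa$. Then
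$$(c\Phi/n)^{n-1}\leq N\leq(Cn^{3/2}\Phi)^{n-1}.$$
Thus, up to factors that depend only on $n$,
$$N\asymp\begin{cases}
p^{\,n-1}\,\eps^{-(n-1)/2},&p\leq\kappa,\\[1mm]
(p\kappa/\eps)^{(n-1)/2},&\kappa\leq p\leq\kappa/\eps,\\[1mm]
(\kappa/\eps)^{n-1},&p\geq\kappa/\eps.
\end{cases}$$
The worst-case number of queries of an optimal $\eps$-tester has the same order, even for linear objectives and polyhedral uncertainty sets.
\end{corollary}

\end{document}
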